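# Three Laws of Component Design: The Rank Landscapes of Kronecker Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of components that a Kronecker adapter needs to represent a given update depends on the shape of the components. We ask which dependences can occur, and answer the question for layers whose dimensions are powers of two. The number of components obeys three multiplicative laws. Conversely, every function that obeys them is realized by a single matrix, at all shapes simultaneously, within a factor $O(\log d/\log\log d)$, where $d$ is the smaller dimension of the layer. This order is optimal. The laws also give the exact worst case at an untested shape when power-of-two bounds are known at other shapes. Finally, they hold for an effective rank defined by the optimal training loss, up to a factor independent of the dimension.

## 1 Introduction

A Kronecker adapter (Edalati et al., 2022) fine-tunes a frozen weight matrix by adding

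$$\Delta W=\sum_{k=1}^{r}B^{(k)}\otimes A^{(k)},\qquad A^{(k)}\in\mathbb R^{r_1\times d_{\rm in}/r_2},\quad B^{(k)}\in\mathbb R^{d_{\rm out}/r_1\times r_2}.$$

LoRA (Hu et al., 2022) is the case $r_1=r_2=1$. Bai et al. (2026) call the choice of $(r_1,r_2,r)$ *component design* and show that it strongly affects performance. Their alignment theorem requires $r\ge r^*$, where $r^*$ is the number of Kronecker components in the first gradient of full fine-tuning. They derive design principles from the explicit dependence of their bounds on $r_1$, $r_2$ and $r$.

The threshold $r^*$ is itself a function of $(r_1,r_2)$, which we call the *rank landscape* of the gradient. Its values are ranks of different rearrangements of the same entries, so they are not independent. This raises two questions:

- *Which functions are rank landscapes?*
- *What do the values at a few designs imply about the others?*

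Our contributions are as follows.

- We list three laws that every landscape obeys and prove that they are complete. Any function that obeys them is within a factor $O(\log d/\log\log d)$ of a landscape (Theorem 3.3), and this order cannot be improved (Theorem 3.4).
- We compute the largest possible rank at any design, given power-of-two bounds at any set of designs. The answer is exact (Theorem 3.6).
- We extend the laws to approximate representation, with constants independent of the dimension (Theorem 3.7). They therefore also constrain noisy gradients, whose exact ranks are maximal.

### 1.1 Related Works

**Choosing Kronecker shapes.** Van Loan and Pitsianis (1993) reduced Kronecker approximation at a fixed shape to a singular value decomposition. Cai et al. (2022) select a shape from the grid considered here by an information criterion. Voet and De Novellis (2025) find all shapes at which a binary matrix is a single Kronecker product. Li et al. (2026) show that low rank and low Kronecker rank are incomparable. To our knowledge, the set of possible landscapes has not been studied.

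**Ranks across several cuts.** For a chain of nested cuts, the attainable ranks are known from tensor trains, and only neighbouring ranks constrain each other (Holtz et al., 2012). Designs also give crossing cuts, and here the closest work is Cadney et al. (2014). They prove the intersection inequality (Lemma E.1), from which the necessity of our laws follows quickly. They also use sums of products of entangled pairs to show that log-rank is not submodular. Our building blocks are of the same kind. Song et al. (2023) completed their list of linear inequalities between log-ranks for four parties.

Our converse treats the crossing family of all designs, for tensors with arbitrarily many binary indices, and determines the order of the unavoidable error. The construction also handles all arcs of a ring (Corollary 4.2).

### 1.2 Notations

Throughout, $d_{\rm out}=2^a$ and $d_{\rm in}=2^b$ with $a,b\ge1$. We put $L=\min(a,b)$, $d=2^L$ and $N=(a+1)(b+1)$. Logarithms are to base two, $z_+=\max(z,0)$, and $\|\cdot\|$ is the Frobenius norm. Matrices are real. Inequalities between functions are pointwise.

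## 2 Preliminaries

### 2.1 Designs and Landscapes

A *design* is a point $(i,j)$ of the grid $\mathcal D=\{0,\dots,a\}\times\{0,\dots,b\}$. It specifies factors $A^{(k)}$ of size $2^i\times2^j$, so

$$r_1=2^i,\qquad r_2=d_{\rm in}/2^j.$$

LoRA is the design $(0,b)$. The designs $(0,0)$ and $(a,b)$ are full fine-tuning.

The *rank landscape* of $G\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ is the function $r_G^*$ on $\mathcal D$ that gives the least number of components needed to represent $G$.

### 2.2 Designs as Cuts

Write the row index with bits $x_1,\dots,x_a$ and the column index with bits $y_1,\dots,y_b$, least significant first. Then $G$ is a function of $a+b$ bits.

For a set $S$ of bits, the *flattening* $G_S$ is the matrix whose rows are indexed by the bits in $S$ and whose columns are indexed by the others. We write $\operatorname{rk}_G(S)$ for its rank. An entry of $B\otimes A$ is a function of the low bits times a function of the high bits. Hence

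$$r_G^*(i,j)=\operatorname{rk}_G(S_{ij}),\qquad S_{ij}=\{x_1,\dots,x_i,y_1,\dots,y_j\}.$$

**Definition 2.1.** Choose disjoint pairs of bits, called *wires*. The corresponding *wiring* is the $0/1$ function that equals $1$ exactly when the two bits of every wire agree and all other bits are zero.

Suppose that $S$ *cuts* $m$ wires, that is, it contains exactly one end of each of them. Up to permutations, the flattening is then a Kronecker product of $m$ copies of $I_2$ and a rank-one matrix. It has $2^m$ nonzero singular values, all equal.

## 3 Main Results

Section 3.1 states the laws, and Section 3.2 shows that they are complete. Section 3.3 treats untested designs and noisy updates. Proofs are in the appendices.

### 3.1 Three Laws

**Definition 3.1.** A function $R:\mathcal D\to[1,\infty)$ is *lawful* if $R(0,0)=R(a,b)=1$ and the following hold.

1. **Step law.** If $c,c'$ differ by one in a single coordinate, then $R(c)\le2R(c')$.
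2. **Corner law.** If $(i'-i)(j'-j)\ge0$, then
$$R(i,j)\le R(i,j')\,R(i',j).$$
3. **Zigzag law.** If $i\le i'\le i''$ and $j\ge j'\ge j''$, or if all four inequalities are reversed, then
$$R(i,j)\le R(i,j')\,R(i',j)\,R(i'',j'').$$

A pointwise maximum of lawful functions is lawful. The laws are invariant under exchanging the coordinates and under the reflection $(i,j)\mapsto(a-i,b-j)$.

**Proposition 3.2.** *The rank landscape of every nonzero matrix is lawful.*

The last two laws describe what happens when $r_1$ is taken from one design and $r_2$ from another. Suppose that a $4096\times4096$ update needs two components at $(r_1,r_2)=(2,2)$ and two at $(64,64)$. By the corner law it needs at most four at $(2,64)$, whereas the step law allows $64$.

### 3.2 The Laws Are Complete

**Theorem 3.3 (Completeness).** *For every lawful $R$ and every integer $\tau\ge1$, there is a matrix $G$ with*

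$$4^{1-\tau}R\ \le\ r_G^*\ \le\ 8\,(L/\tau+1)\,R.$$

Taking $\tau=1$ gives $R\le r_G^*\le8(L+1)R$. For $L\ge2$, taking $\tau=\lceil\frac14\log L\rceil$ gives agreement within a factor $O(L/\log L)$ in both directions. The next theorem matches this bound.

**Theorem 3.4 (Optimality).** *Let $n\ge4$ be a power of two with $30\,n\log n\le L$. There is a lawful $R$ such that no matrix $G$ satisfies $R/n<r_G^*<nR$ at every design.*

Together, the two theorems give

$$\sup_{R\text{ lawful}}\ \min_{G\ne0}\ \max_{c\in\mathcal D}\ \max\Big\{\frac{r_G^*(c)}{R(c)},\frac{R(c)}{r_G^*(c)}\Big\}=\Theta\Big(\frac{\log d}{\log\log d}\Big).$$

For comparison, the ranks themselves can be as large as $d$.

**Remark 3.5 (Principles for component design).** Up to this factor, every constraint on $r^*$ that holds for all gradients follows from the three laws. None of them favours a small $r_1$ or a large $r_2$. Indeed, reversing the order of the row bits and of the column bits reflects the landscape exactly, and reflection preserves the parameter count. The preference found by Bai et al. must therefore come from training, where the two factors are initialized differently, or from special properties of real gradients.

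### 3.3 Component Design in Practice

**Predicting untested designs.** Suppose that $r_G^*(c)\le m_c$ is known for $c$ in a set $\mathcal P\subseteq\mathcal D$, where each $m_c\ge1$ is a power of two. Compute a function $\overline R$ as follows.

1. Start from $\min(2^{i+j},2^{a+b-i-j})$, and cap its value at $m_c$ for each $c\in\mathcal P$.
2. While some law is violated, replace the value on its left side by its right side.

**Theorem 3.6 (Exact extrapolation).** *The procedure stops after at most $N(a+b)$ replacements. For every design $c$,*

$$\max\{r_G^*(c):\ r_G^*(c')\le m_{c'}\text{ for all }c'\in\mathcal P\}=\overline R(c),$$

*and the maximum is attained by a wiring.*

**Noisy updates.** For $G\ne0$, define

$$\ell_G(c,r)=\min_{r^*_{G'}(c)\le r}\frac{\|G-G'\|^2}{\|G\|^2}.$$

In the linear model of Bai et al. with whitened inputs, the training loss is $\frac12\|G-\Delta W\|^2$ plus a constant, where $G$ is their first-step matrix $G_0$. So $\ell_G(c,r)$ is the fraction of the gain of full fine-tuning that the best adapter misses.

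For an integer $\lambda\ge1$, define the *effective rank*

$$\rho_\lambda(c)=\min_{r\ge1}\ r\,e^{\lambda\ell_G(c,r)}.$$

If $r$ components reach loss $1/\lambda$, then $\rho_\lambda\le er$. Conversely, at most $\rho_\lambda$ components reach loss $(\ln\rho_\lambda)/\lambda$.

**Theorem 3.7 (The laws for losses).**

1. *If $(i'-i)(j'-j)\ge0$, then for all positive integers $r,s,k$,*
$$\ell_G((i,j),k)\le\ell_G((i,j'),r)+\ell_G((i',j),s)+2\sqrt{rs/k}.$$
2. *For every $G\ne0$ and every $\lambda$, there is a lawful $R$ with $\rho_\lambda\le R\le e^2\lambda^2\rho_\lambda$.*
3. *For every lawful $R$, there is a $G$ with $R/4\le\rho_\lambda\le8(L+1)R$ for all $\lambda\ge4N^5$.*

## 4 Examples

In Sections 4.1 and 4.2 we take $a=b=L$.

### 4.1 Each Law Is Needed

For each law we give a function $h=\log R$ that obeys the other two, but for which $R$ is polynomially far from every landscape.

**Step law.** Take $h=2\min(i+j,2L-i-j)$. Then $R$ is the square of the landscape of a generic matrix, so it obeys the other two laws. It reaches $d^2$, while no landscape exceeds $d$.

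**Corner law.** Let $L=10k$ and $h_0=\min(i+j,2L-i-j,k)$. By Lemma E.2, $2^{h_0}$ is lawful. Put

$$h=\max(h_0,\ 3k-|i-5k|-|j-5k|).$$

The step law holds. Where $h>h_0$, both coordinates lie in $(2k,8k)$. Each of the three designs on the right of the zigzag law then has $h\ge k$, so that law holds as well. However, $h(5k,5k)=3k$ exceeds $h(5k,L)+h(L,5k)=2k$.

**Zigzag law.** Take $h=\min(i,L-j)$. The step law holds, and monotonicity in each coordinate gives the corner law. However, $h(L,0)=L$, while $h(L,L)+h(0,0)+h(0,L)=0$.

### 4.2 Designs with Equal Budgets

The designs $c_t=(t,L-t)$ have $r_1=r_2=2^t$, and all use $2d$ parameters per component. The ranks $g_t=r_G^*(c_t)$ of a nonzero matrix satisfy

$$1\le g_t\le d,\qquad g_0=g_L,\qquad g_{t\pm1}\le4g_t. \tag{1}$$

**Proposition 4.1.** *For every sequence satisfying (1), there is a $G$ with $g_t\le r_G^*(c_t)\le2Lg_t$ for all $t$.*

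In a wide layer, the best equal-budget design can therefore lie in any part of this range, and there can be many deep local optima.

### 4.3 All Arcs of a Ring

Place $n$ bits on a ring, and call the spaces between them *gaps*. Two gaps $u,v$ cut the ring into two arcs, and so define a rank $R(u,v)=R(v,u)\ge1$ for any nonzero tensor. These are the Schmidt ranks of the intervals of a spin chain.

**Corollary 4.2.** *These ranks satisfy $R(u,u)=1$, $R(u,v)\le2$ for adjacent gaps, and*

$$R(s,u)\le R(s,w)R(u,v)$$

*whenever one trip around the ring from $s$, in either direction, meets $u,w,v$ in this order, with coincidences allowed. Conversely, for every symmetric $R\ge1$ with these properties, some tensor has all these ranks between $R$ and $8nR$.*

## 5 Conclusion and Limitations

Three laws describe how the required number of Kronecker components can vary with their shape, with an optimal error of order $\log d/\log\log d$.

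The results concern the best adapter of each design, not the one that gradient descent finds, and we report no experiments. We treat only dimensions that are powers of two. The constants in Theorems 3.3 and 3.4 make those results mainly asymptotic, whereas Theorem 3.6 is exact at every size. Theorem 3.7 treats one accuracy level at a time. Describing all possible families of complete loss curves remains open.

## A Proofs of Proposition 3.2 and Theorems 3.3 and 3.6

**Proof of Proposition 3.2.** The function $\operatorname{rk}_G$ is invariant under complements and is at most $\min(2^{|S|},2^{|S^c|})$. Moving one bit across a cut splits each rank-one term into at most two. Now apply Lemmas E.1 and E.2. ∎

**Proof of Theorem 3.3.** The proof has three parts. We first attach wirings to a height function on a line. We then use the laws to construct a height function for each value of $r_1$. Finally we add the resulting wirings.

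**Part 1: Wirings from a height function.**

Consider bits $z_1,\dots,z_n$ on a line with gaps $0,\dots,n$, where $z_u$ lies between gaps $u-1$ and $u$. A *height function* is a map $H$ from the gaps to the nonnegative integers with $H(0)=H(n)=0$ and $|H(u)-H(u-1)|\le1$.

Fix a gap $t$ and a level $1\le k\le H(t)$. Let $[\alpha,\beta]$ be the maximal interval of gaps that contains $t$ and on which $H\ge k$. The *wire of $t$ at level $k$* joins $z_\alpha$ and $z_{\beta+1}$, and we call $[\alpha,\beta]$ its *span*.

Both ends of this wire are steps between heights $k-1$ and $k$. Hence the wires of $t$ are disjoint, and their spans are nested. Let $W_t$ be the resulting wiring. The set $\{z_1,\dots,z_t\}$ cuts all $H(t)$ of its wires.

**Lemma A.1.** *Let $u\le v$, and put*

$$I=\{z_{u+1},\dots,z_v\},\qquad \mu=\min_{[u,v]}H,\qquad D=\max(H(u),H(v))-\mu.$$

*Across $I$, each $W_t$ has rank at most $2^D$, and each linear combination of $W_0,\dots,W_n$ has rank at most $4\cdot2^D$.*

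*Proof.* The set $I$ cuts a wire exactly when its span contains one of $u,v$ but not the other. A span at level at most $\mu$ that meets $[u,v]$ contains all of it. So every cut wire belongs to $\mathcal W_u$ or $\mathcal W_v$, the sets of wires of $u$ and of $v$ at levels above $\mu$. Each of these sets has at most $D$ elements, and $I$ cuts all of them.

The spans of a given $t$ are nested. Hence its cut wires lie all in $\mathcal W_u$ or all in $\mathcal W_v$. This proves the first claim.

For the second claim we split the gaps into four classes, and show that any combination within one class has rank at most $2^D$.

If $t\ge v$, every wire of $t$ with an end in $I$ belongs to $\mathcal W_v$. Thus $W_t$ vanishes unless all bits of $I$, other than the ends of wires in $\mathcal W_v$, are zero. A combination of these $W_t$ has at most $2^D$ nonzero rows. The class $t\le u$ is symmetric.

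If $u<t<v$, the wires of $t$ at levels at most $\mu$ do not depend on $t$, and both their ends lie outside $I$. Every other wire of $t$ is either cut or contained in $I$. Consider those $t$ whose cut wires lie in $\mathcal W_v$. After the bits in $I$ are fixed, $W_t$ is the product of two factors:

- a function of the outer ends of the wires in $\mathcal W_v$;
- the indicator that the wires at levels at most $\mu$ agree and that all remaining bits outside $I$ vanish.

The second factor is always the same. So all rows of these flattenings lie in one space of dimension at most $2^D$. The remaining $t$ are treated in the same way with $\mathcal W_u$. ∎

**Part 2: Height functions from the laws.**

Let $R$ be lawful and put $h=\lceil\log R\rceil$. The ceiling is subadditive, so $h$ obeys the additive forms of the three laws. Also $R\le2^h\le2R$.

Arrange the bits on a ring in the order $x_1,\dots,x_a,y_b,\dots,y_1$. Name the gaps so that $x_i$ lies between $p_{i-1}$ and $p_i$, and $y_j$ lies between $q_j$ and $q_{j-1}$. Thus $p_a=q_b$ and $p_0=q_0$. The design $(i,j)$ cuts the ring at $p_i$ and $q_j$.

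Fix $s\in\{0,\dots,a\}$ and open the ring at $p_s$. This gives a line with gaps

$$p_s,\dots,p_a=q_b,\dots,q_0=p_0,\dots,p_s.$$

Define $H(q_j)=h(s,j)$ and

$$H(p_i)=\max\{h(s,m)-h(i',m):\ 0\le m\le b,\ \ i'\text{ between }s\text{ and }i\text{ inclusive}\}.$$

We check below that the two definitions agree at the shared gaps. Note that $H(p_s)=0$ and that $H(p_i)$ does not decrease as $i$ moves away from $s$. By the step law, consecutive values of $H$ differ by at most one.

We claim that for every design $(i,j)$ and every gap $w$ between $p_i$ and $q_j$ on the line,

$$\max(H(p_i),H(q_j))\le H(w)+h(i,j). \tag{2}$$

By reflection we may assume $i\ge s$. There are two kinds of gap $w$.

*Case 1: $w=p_k$ with $k\ge i$.* We have $H(p_i)\le H(p_k)$. The definition of $H(p_k)$ also gives $H(q_j)-h(i,j)\le H(p_k)$.

*Case 2: $w=q_l$ with $l\ge j$.* The corner law gives $h(s,j)\le h(s,l)+h(i,j)$, which is the bound for $H(q_j)$. Next write $H(p_i)=h(s,m)-h(i',m)$ with $s\le i'\le i$.

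- If $m\le l$, the corner law gives $h(s,m)\le h(s,l)+h(i',m)$.
- If $m\ge l$, then $s\le i'\le i$ and $m\ge l\ge j$. The zigzag law gives $h(s,m)\le h(s,l)+h(i',m)+h(i,j)$.

Either way, $H(p_i)\le H(q_l)+h(i,j)$. This proves (2).

The argument did not identify $p_a$ with $q_b$. Applied at $(a,b)$, where $h=0$, it shows that $H(p_a)=H(q_b)$. Likewise $H(p_0)=H(q_0)$. Hence $H$ is a well-defined height function.

Let $W_{(s,j)}$ be the wiring of the gap $q_j$ for this $H$. By (2), Lemma A.1 applies at every design $c$ with $D\le h(c)$. Therefore

$$r^*_{W_{(s,j)}}(s,j)=2^{h(s,j)},\qquad r^*_{W_{(s,j)}}\le2^h, \tag{3}$$

and for fixed $s$, every combination of $W_{(s,0)},\dots,W_{(s,b)}$ has landscape at most $4\cdot2^h\le8R$.

**Part 3: Adding the wirings.**

After transposing if necessary, we have $a=L$. Let $s$ range over the multiples of $\tau$ in $[0,L]$, and put

$$G=\sum_{s}\sum_{j=0}^b\gamma_{(s,j)}\frac{W_{(s,j)}}{\|W_{(s,j)}\|}. \tag{4}$$

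By Part 2, $r_G^*\le8(L/\tau+1)R$ for all coefficients $\gamma$.

By (3), the flattening of $G$ at each selected design $(s,j)$ has a minor of order $2^{h(s,j)}$ that is a nonzero polynomial in $\gamma$. For almost every $\gamma$, all these minors are nonzero. Given any design $(i,j)$, choose a selected $s$ with $0\le i-s\le\tau-1$. The step laws for $r_G^*$ and for $R$ give

$$r_G^*(i,j)\ge2^{1-\tau}r_G^*(s,j)\ge2^{1-\tau}R(s,j)\ge4^{1-\tau}R(i,j).\qquad∎$$

**Proof of Theorem 3.6.** During the procedure, all values are powers of two in $[1,2^{a+b}]$. Each replacement at least halves one of them, which bounds the number of replacements. The final function $\overline R$ is lawful.

By Proposition 3.2 and induction, the landscape of any $G$ that meets the given bounds stays below the current function. Hence $r_G^*\le\overline R$.

Conversely, apply Part 2 to $\overline R$. No rounding occurs, so by (3) the wiring $W_c$ meets the given bounds and has rank $\overline R(c)$ at $c$. ∎

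## B Proof of Theorem 3.4

The function we construct has $n$ separate peaks. We show that any matrix with these peaks has ordinary rank at least $n$.

**Part 1: The lawful function.**

Put $k=15\log n$ and $K=2^k=n^{15}$, so that $2kn\le L$. For $1\le t\le n$, let $m_t=(2t-1)k$ and $\beta_t(i)=(k-|i-m_t|)_+$. Define

$$R(i,j)=\max_{t\le n}2^{\beta_t(i)+\beta_t(j)}.$$

The $t$-th term is the landscape of the wiring with wires $\{x_{m_t+1-l},x_{m_t+l}\}$ and $\{y_{m_t+1-l},y_{m_t+l}\}$ for $1\le l\le k$. Hence $R$ is lawful.

We have $R(m_t,m_t)=K^2$, and $R(m_t,m_u)=K$ for $t\ne u$. Also $R=1$ at $(0,b)$ and at every design whose coordinates are both multiples of $2k$.

Suppose that $R/n<r_G^*<nR$. Let $P_t=\{x_{m_t-k+1},\dots,x_{m_t+k}\}$, and let $Q_t$ be the corresponding set of column bits. Let $\mathcal U_t$ and $\mathcal V_t$ be the column spaces of $G_{P_t}$ and $G_{Q_t}$. Since $P_t=S_{m_t+k,0}\setminus S_{m_t-k,0}$, Lemma E.1 gives $\dim\mathcal U_t\le n^2$. Likewise $\dim\mathcal V_t\le n^2$.

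View the elements of these spaces as $K\times K$ matrices, with rows indexed by the lower $k$ bits and columns by the upper $k$ bits. Put $\theta=2n^{10}$. Let $\Phi_t$ be the space of linear functionals on $K\times K$ matrices that vanish on all elements of $\mathcal U_t$ of rank at most $\theta$. Define $\Psi_t$ from $\mathcal V_t$ in the same way.

Fixing all bits outside $P_t\cup Q_u$ turns $G$ into a *slice* $Z\in\mathcal U_t\otimes\mathcal V_u$. Call $(t,u)$ *active* if $(\phi\otimes\psi)(Z)\ne0$ for some slice $Z$, some $\phi\in\Phi_t$ and some $\psi\in\Psi_u$.

**Part 2: Every pair $(t,t)$ is active.**

The elements of $\mathcal U_t$ of rank at most $\theta$ are spanned by at most $n^2$ of them. So their columns lie in a subspace $E\subseteq\mathbb R^K$ of dimension at most $n^2\theta$. Define $F$ similarly from $\mathcal V_t$.

Suppose that $(t,t)$ is not active. For $v\perp E$ and any $w$, the functional $U\mapsto v^\top Uw$ belongs to $\Phi_t$, and the same holds for $F$ and $\Psi_t$. Let $T$ be the union of the lower halves of $P_t$ and $Q_t$. It follows that every column of $G_T$ is orthogonal to $E^\perp\otimes F^\perp$. Hence $\operatorname{rk}_G(T)\le2n^2\theta K$.

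Since $S_{m_t,m_t}=S_{m_t-k,m_t-k}\cup T$, Lemma E.1 gives

$$r_G^*(m_t,m_t)\le n\cdot2n^2\theta K=4n^{28}\le K^2/n.$$

This contradicts $r_G^*>R/n$.

**Part 3: No pair $(t,u)$ with $t\ne u$ is active.**

Suppose that $Z,\phi,\psi$ witness activity. Apply Lemma E.3 to $(\mathcal U_t,\phi)$ and to $(\mathcal V_u,\psi)$, with $M=n^2$ and $g=n^8$, so that $2Mg=\theta$. We obtain matrices $X,Y,X',Y'$ with

$$(X\otimes X')^\top Z\,(Y\otimes Y')=(\phi\otimes\psi)(Z)\,I_{g^2}.$$

Here $Z$ is viewed as a $K^2\times K^2$ matrix with rows indexed by the two lower halves. It is a submatrix of the flattening of $G$ at $(m_t,m_u)$. Thus $r_G^*(m_t,m_u)\ge g^2=nK$, which contradicts $r_G^*<nR$.

**Part 4: The ordinary rank.**

For each $t$, choose witnesses $Z_t,\phi_t,\psi_t$ for the pair $(t,t)$. Let $\xi_t\in\mathbb R^{d_{\rm out}}$ represent the functional that applies $\phi_t$ on $P_t$ and fixes the other row bits as in $Z_t$. Define $\eta_t\in\mathbb R^{d_{\rm in}}$ similarly from $\psi_t$.

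Then $\xi_t^\top G\eta_t\ne0$, and Part 3 gives $\xi_t^\top G\eta_u=0$ for $t\ne u$. So $\operatorname{rank}G\ge n$. But $\operatorname{rank}G=r_G^*(0,b)<nR(0,b)=n$, a contradiction. ∎

## C Proof of Theorem 3.7

Define $\ell_G(S,r)$ and $\rho_\lambda(S)$ for an arbitrary set $S$ of bits, using $\operatorname{rk}(S)$ in place of $r^*(c)$. Both are invariant under complements. In Parts 1 and 2 we normalize $\|G\|=1$.

**Part 1: An intersection inequality for losses.**

We prove

$$\ell_G(S\cap T,k)\le\ell_G(S,r)+\ell_G(T,s)+2\sqrt{rs/k}. \tag{5}$$

Taking complements gives the same bound for $S\cup T$. These two bounds imply statement 1.

Put $J=S\cap T$. Let $G_1$ and $G_2$ be the truncated singular value decompositions that attain the two losses on the right. Both have norm at most one.

Let $\Pi$ be the orthogonal projection, acting on functions of the bits in $J$, that removes the top $k$ left singular vectors of $(G_1)_J$. Put

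$$X=\Pi G_1,\qquad Y=\Pi G_2,\qquad Z=\Pi G.$$

Then $\operatorname{rk}_{G-Z}(J)\le k$, and the spectral norm of $X_J$ is at most $k^{-1/2}$. Since $J$ is contained in both $S$ and $T$, we also have $\operatorname{rk}_X(S)\le r$ and $\operatorname{rk}_Y(T)\le s$.

Let $J_1=S\setminus T$, $J_2=T\setminus S$ and $J_3=(S\cup T)^c$. Write

$$X=\sum_p\alpha_p(J,J_1)\,\beta_p(J_2,J_3),\qquad Y=\sum_q\gamma_q(J,J_2)\,\delta_q(J_1,J_3),$$

with at most $r$ orthonormal $\beta_p$ and at most $s$ orthonormal $\delta_q$. View each factor as a matrix. Then $\sum_p\alpha_p\alpha_p^\top=X_JX_J^\top$, $\sum_q\gamma_q\gamma_q^\top=Y_JY_J^\top$ and $\|\delta_q\beta_p^\top\|\le1$. By Cauchy–Schwarz,

$$\langle X,Y\rangle=\sum_{p,q}\langle\alpha_p^\top\gamma_q,\ \delta_q\beta_p^\top\rangle\le\sqrt{rs}\,\Big(\sum_{p,q}\|\alpha_p^\top\gamma_q\|^2\Big)^{1/2}=\sqrt{rs}\,\|X_J^\top Y_J\|\le\sqrt{rs/k}.$$

Now (5) follows from $\ell_G(J,k)\le\|Z\|^2$ and the identity

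$$\|Z\|^2=\|Z-X\|^2+\|Z-Y\|^2+2\langle X,Y\rangle-\|Z-X-Y\|^2.$$

**Part 2: A lawful function from the effective rank.**

Let $r$ and $s$ attain $\rho_\lambda(S)$ and $\rho_\lambda(T)$, and take $k=\lambda^2rs$ in (5). This gives

$$\rho_\lambda(S\cap T)\le e^2\lambda^2\rho_\lambda(S)\rho_\lambda(T).$$

If $S'$ differs from $S$ by one bit, then $\ell_G(S',2r)\le\ell_G(S,r)$, so $\rho_\lambda(S')\le2\rho_\lambda(S)$. Hence Lemma E.2 applies to $\nu=e^2\lambda^2\rho_\lambda$ and yields a lawful $R\le\nu$. Since $\rho_\lambda(S)\le\operatorname{rk}_G(S)\le\min(2^{|S|},2^{|S^c|})$, we also have $R\ge\rho_\lambda$. This proves statement 2.

**Part 3: The converse.**

Take $G$ as in (4), with $\tau=1$ and independent coefficients uniform on $[-1,1]$. Then $\|G\|\le N$ and $\rho_\lambda\le r_G^*\le8(L+1)R$.

Put $\delta=1/(2N)$. Call a design $c$ *bad* if $G$ is within distance $\delta$ of a matrix of rank at most $R(c)/4$ at $c$.

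Fix all coefficients except $\gamma_c$, and suppose that two values $\gamma,\gamma'$ make $c$ bad. Then $(\gamma-\gamma')W_c/\|W_c\|$ is within $2\delta$ of a matrix of rank at most $2^{h(c)}/2$ at $c$. The flattening of $W_c$ has $2^{h(c)}$ equal nonzero singular values, so $|\gamma-\gamma'|/\sqrt2\le2\delta$. Thus $c$ is bad with probability at most $\sqrt2\,\delta$.

Since $\sqrt2\,\delta N<1$, some choice of coefficients has no bad design. For this choice, $\ell_G(c,r)\ge1/(4N^4)$ whenever $r\le R(c)/4$. For such $r$ and for $\lambda\ge4N^5$,

$$re^{\lambda\ell_G(c,r)}\ge e^N\ge2^{a+b}\ge R(c).$$

Every larger $r$ already exceeds $R(c)/4$. Hence $\rho_\lambda\ge R/4$. ∎

## D Proofs for Section 4

**Proof of Proposition 4.1.** On the ring of Appendix A, the design $c_t$ cuts at two opposite gaps, and $c_0$ and $c_L$ give the same cut. So we index the designs by $t\in\mathbb Z/L\mathbb Z$. Put $h_t=\lceil\log g_t\rceil\le L$.

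Around one gap of $c_t$, join the $l$-th bit on the left to the $l$-th bit on the right for $l\le\lceil h_t/2\rceil$. Do the same around the opposite gap for $l\le\lfloor h_t/2\rfloor$. These wires are disjoint because $h_t\le L$.

A design $c_u$ at cyclic distance $m\le L/2$ from $c_t$ cuts

$$(\lceil h_t/2\rceil-m)_++(\lfloor h_t/2\rfloor-m)_+=(h_t-2m)_+$$

of these wires. By (1) this number is at most $h_u$, with equality for $u=t$. A generic combination of the $L$ wirings therefore has rank between $2^{h_u}$ and $L2^{h_u}$ at each $c_u$. ∎

**Proof of Corollary 4.2.** The arc from $s$ to $u$ is the arc from $s$ to $w$ minus the arc from $u$ to $v$. So Lemma E.1 gives the product inequality, and the other two conditions are immediate.

Conversely, open the ring at a gap $s$ and put $H(u)=\lceil\log R(s,u)\rceil$. The product inequality, used in both directions, gives

$$\max(H(u),H(v))-\min_{[u,v]}H\le\lceil\log R(u,v)\rceil.$$

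In particular, $H$ is a height function. By Lemma A.1, every combination of its wirings has ranks at most $8R$. The wiring of the gap $u$ has rank at least $R(s,u)$ at $(s,u)$. A generic combination over all $n$ choices of $s$ has the required ranks. ∎

## E Basic Lemmas

**Lemma E.1 (Cadney et al., 2014).** *For all sets $S,T$ of bits, the rank of $G$ across each of $S\cup T$, $S\cap T$ and $S\setminus T$ is at most $\operatorname{rk}_G(S)\operatorname{rk}_G(T)$.*

*Proof.* We include a proof for completeness. By taking complements, it suffices to treat $S\cup T$.

Fix an order of the bits, and order assignments lexicographically. The dimension of a space of functions equals the number of assignments that occur as the first nonzero position of one of its elements.

Let $z$ be the first nonzero position of a function $f$ in the column space of $G_{S\cup T}$. Fix the bits of $T\setminus S$ as in $z$. This turns $f$ into an element of the column space of $G_S$ whose first nonzero position is $z|_S$. The same holds for $T$. Since $z$ is determined by $z|_S$ and $z|_T$, the bound follows. ∎

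**Lemma E.2.** *Let $\nu\ge1$ be a function on sets of bits. Suppose that it is invariant under complements, changes by a factor at most two when one bit is added, and satisfies $\nu(S\cap T)\le\nu(S)\nu(T)$. Put $\nu'(S)=\min(\nu(S),2^{|S|},2^{|S^c|})$. Then $R(i,j)=\nu'(S_{ij})$ is lawful.*

*Proof.* The function $\nu'$ inherits the first two properties, and $\nu'(\emptyset)=1$. This gives the normalization and the step law.

It also inherits the third property. If $\nu'(S)=2^{|S|}$, then $\nu'(S\cap T)\le\nu'(S)$. If $\nu'(S)=2^{|S^c|}$, then $\nu'(S\cap T)\le\nu'(S)\nu'(T)$, because $S\cap T$ differs from $T$ in at most $|S^c|$ bits. The same applies with $S$ and $T$ exchanged, and the remaining case is the hypothesis on $\nu$. By taking complements, the product bound holds for unions and differences too.

In the corner law, $S_{ij}$ is the intersection or the union of $S_{ij'}$ and $S_{i'j}$. In the two cases of the zigzag law, respectively,

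$$S_{ij}=S_{i'j}\setminus(S_{i''j''}\setminus S_{ij'}),\qquad S_{ij}=S_{i'j}\cup(S_{ij'}\setminus S_{i''j''}).\qquad∎$$

**Lemma E.3.** *Let $\mathcal U$ be a linear family of real bilinear forms, parametrized by a space of dimension at most $M$, and let $\phi$ be a linear functional on that space. Suppose that $\phi(U)=0$ whenever $\operatorname{rank}U\le2Mg$. Then there are matrices $X,Y$ with $g$ columns such that $X^\top UY=\phi(U)I_g$ for all $U\in\mathcal U$.*

*Proof.* We use induction on $g$, the case $g=0$ being empty. The first step is the standard argument for locally dependent operators, which goes back to Amitsur (1965).

Choose $y$ to maximize $\dim\mathcal Uy$, and suppose that $Uy=0$. Then $Uy'\in\mathcal Uy$ for every $y'$. Otherwise, for small $\varepsilon\ne0$, the space $\mathcal U(y+\varepsilon y')$ would contain $Uy'$ and a small perturbation of a basis of $\mathcal Uy$, and so would have larger dimension. Hence $\operatorname{rank}U\le M$, and $\phi(U)=0$.

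Thus $\phi$ factors through $U\mapsto Uy$, so $\phi(U)=x^\top Uy$ for some $x$. Restrict all the forms to

$$\{x':x'^\top\mathcal Uy=0\}\times\{y':x^\top\mathcal Uy'=0\}.$$

Both subspaces have codimension at most $M$, so every rank drops by at most $2M$. The induction hypothesis supplies $g-1$ pairs of columns in these subspaces. Appending $x$ and $y$ completes the proof. ∎
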